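# The Price of Patience in Multi-Phase Second-Price Auction Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of items in multi-phase second-price auctions whose bidders do not discount the future. The seller has no reserve price to learn. She wants only the revenue of plain second-price auctions held in the best order, where the order affects values through a Markov Decision Process (MDP). We call the worst-case factor that she must lose the *price of patience*.

Consider $N$ bidders, $S$ states, $A$ items and horizon $H$, with $2\le N,A\le H$. For deterministic transitions, our exactly truthful Split-Unfold-Insulate-Toll (SUIT) mechanism loses a factor $O(\min\{\log N,\ S\log\log H\})$, with no prior and no bound on values. We prove a matching lower bound for $3\le S\le(\log H)^{1-\eta}$, for any fixed $\eta\in(0,1)$. For stochastic transitions the price can be exponentially larger: it is $\Theta(\log N)$ already with five states and two items. Both lower bounds hold in every Bayes–Nash equilibrium of every mechanism, however many episodes are played.

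## 1 Introduction

In the multi-phase auction of Ai, Lyu, Wang, Yang and Jordan (2026), the seller chooses an item and a vector of reserve prices at each step. The item moves the state of an MDP, and the state shapes later values. Their CLUB algorithm learns both decisions with $\tilde O(\sqrt K)$ regret over $K$ episodes, provided that bidders discount the future. They justify this proviso by the theorem of Amin et al. (2013) that a price cannot be learned from a patient buyer.

That theorem says nothing about item choice, which is the new decision in their model. Suppose the seller gives up on reserve prices. For any fixed order of sale, she then collects the second-price revenue however patient the bidders are. Once the order depends on the bids, though, a bidder who sets the price in one order and wins in another has a reason to lie. *How much of the revenue of the best order can be collected from perfectly patient bidders?*

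Without memory there is little to lose. With one state and noiseless values, the seller can auction the right to pick each item, which earns at least the second price of any item. In a contextual bandit with two items, a random choice loses at most a factor of two. We show that a few states of memory make the loss unbounded, and we determine its growth.

| Transitions | States | Price of patience ($2\le N,A\le H$) |
|---|---|---|
| Deterministic | $3\le S\le(\log H)^{1-\eta}$ | $\Theta_\eta(\min\{\log N,\ S\log\log H\})$ |
| Deterministic | any $S\ge3$ | the same, up to a factor $O(\log\log H)$ |
| Stochastic | any $S\ge5$ | $\Theta(\log N)$ |

**Our Contributions.** Beating the factor $\log N$ involves three challenges.

1. A few bidders may decide which order is best, so their reports cannot be treated as data. We charge them a random toll.
2. Any other bidder can still tilt a close comparison. We insulate his utility from that influence exactly.
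3. These two tools lose a factor of about $\log\log M$ when choosing among $M$ alternatives, which is no gain when $M=A^H$. We unfold any deterministic MDP into only $S$ nested levels of choices, each among $(HSA)^{O(S)}$ alternatives.

Our lower bounds show that the loss of $\log\log H$ per state is necessary, and that random transitions remove the benefit of having few states.

### 1.1 Related Works

Two lines of work bear on the question.

**Learning from Strategic Bidders.** Amin et al. (2013), Golrezaei et al. (2019), Ai et al. (2026) and Zuo (2026) obtain low revenue regret from discounting. Kanoria and Nazerzadeh (2021) dispense with discounting by setting each bidder's reserve from the bids of similar bidders. An order of sale is common to all bidders and cannot be personalized in this way. Leon and Etesami (2025) learn dynamic VCG mechanisms in MDPs, which select policies by welfare. Braverman et al. (2021) study prior-free revenue for a fixed stream of items, where our benchmark is attained trivially.

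**Prior-Free Auctions.** The closest result we know is that of Micali and Valiant (2008). In unrestricted combinatorial auctions, they earn a logarithmic fraction of the welfare that remains without the strongest bidder. Our $O(\log N)$ bound is a version of theirs, and we claim no novelty for it. Balcan et al. (2008) and McSherry and Talwar (2007) compete with the best of $M$ offers or outcomes, with an additive loss that grows with $\log M$ and with a bound on values. To our knowledge, the $O(S\log\log H)$ bound and both lower bounds are new.

We borrow several techniques:

- Random splitting and equal-revenue priors come from Goldberg et al. (2006).
- Insulation combines the exponential mechanism (McSherry and Talwar, 2007), Lipschitz extensions of scores (Chen and Zhou, 2013), and the cross-checking idea of Ha and Hartline (2013).
- Unfolding is inspired by factorization forests (Simon, 1990) and shifting (Baker, 1994).
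- The simulation of $D$ nested choices by $2D+1$ states also appears in Komarath et al. (2026).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathcal H_n=\sum_{\ell\le n}1/\ell$. Logarithms are natural. Asymptotic statements assume $H\ge16$.

## 2 Preliminaries

**A Multi-Phase Market.** There are $N\ge2$ bidders and $K\ge1$ episodes of $H$ steps, each starting from the same state. At step $h$ in state $x$, the seller offers one of $A$ items $\upsilon$, and the next state is drawn from $\mathbb P_h(\cdot\mid x,\upsilon)$. We call $e=(h,x,\upsilon)$ a *lot*. A policy $\pi$ maps $(h,x)$ to an item, and $d^\pi(e)$ is the probability that it offers $e$ in an episode. For any function $f$ on lots, put $f_\pi=\sum_e d^\pi(e)f_e$.

The seller knows $\mathbb P$, which only strengthens the lower bounds. An unknown deterministic kernel can be learned without bids in $HSA$ episodes, by trying a new reachable lot in each.

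**Bidder Values.** The type $\theta_i$ of bidder $i$ specifies, for each lot $e$, a distribution on $[0,\infty)$ with finite mean. Whenever $e$ is offered, he draws a value $r_{ie}$ from it, independently of everything else. He knows his type, and the seller does not. His utility is the undiscounted sum of values received minus payments.

Ai et al. take $r=1+\mu+z$ with $\mu\in[0,1]$. We drop the known baseline $1$, since it would make a constant factor trivial. Corollary 4 returns to their normalization.

**Mechanisms.** A mechanism is any protocol to which the seller commits. It may use arbitrary messages and payments, and each bidder may stay out at the start for zero utility. Let $\mathrm{Rev}$ be the expected total payment divided by $K$.

A mechanism is *truthful* if it asks for types and then for bids, and if the following holds at every type profile. When the others are honest, honesty maximizes a bidder's expected utility and makes it nonnegative.

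**Schedules.** Our mechanism uses the reported types once, to draw a *schedule* that is repeated in every episode. A schedule consists of a policy, a nonnegative toll per episode for each bidder, and, for each lot, a set of participants with personalized reserves in $\{0,\infty\}$.

Each lot is sold by a lazy second-price auction. The highest participant wins at the second-highest bid if his reserve is $0$, and otherwise the lot is unsold. Bids never affect the future, so bidding one's value is optimal after any report. Only the type reports need an incentive analysis.

To *bar* a bidder from a schedule is to waive his toll and set his reserves to $\infty$, while keeping him as a participant. His utility becomes zero, and nobody else's outcome changes.

**Performance Metric.** The benchmark is

$$\mathrm{OPT}(\theta)=\max_\pi\sum_e d^\pi(e)\,\mathbb E\big[\text{second highest of }r_{1e},\dots,r_{Ne}\big].$$

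The price of patience of a market is the infimum of all $\kappa$ such that some truthful mechanism has $\kappa\,\mathrm{Rev}(\theta)\ge\mathrm{OPT}(\theta)$ for every $\theta$. Let $\mathrm{PoP}$ be its supremum over markets with given $(N,H,S,A)$, and let $\mathrm{PoP}_{\rm det}$ be the supremum over deterministic ones. Both are at least $1$, because OPT equals the welfare when all values are $1$. All our bounds hold for every $K$.

## 3 Deterministic Transitions

Here the reachable pairs $(h,x)$, followed by a single sink, form a layered graph with at most $S$ vertices per layer. Lots are edges, and policies correspond to source–sink paths. For any path $\pi$, including a partial one, $f_\pi$ is the sum of $f$ over its edges.

### 3.1 The SUIT Mechanism

We split the bidders by fair coins into *buyers* $I$ and *informants* $J$. Informants never win or pay, and ties in auctions favor buyers. With $p_e=\max_{j\in J}r_{je}$ and $\max\emptyset=0$, define

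$$w_e(T)=\mathbb E\max_{i\in T}r_{ie}\quad(T\subseteq[N]),\qquad c_e(T)=\mathbb E\big[p_e\mathbf 1\{r_{ie}\ge p_e\text{ for some }i\in T\}\big]\quad(T\subseteq I).$$

Both are monotone and subadditive in $T$, and

$$c_e(T)\le\min\{w_e(T),\,w_e(J)\}.\tag{1}$$

Let $W(T)=\max_\pi w_\pi(T)$, where $\pi$ ranges over all policies. The algorithms compute these quantities from the reports.

**Addressing Challenge 1: Decisive Bidders.** For a family $\Pi$ of paths or policies, let

$$\Phi_\Pi(s)=\max_{\pi\in\Pi,\ T\subseteq I}\{w_\pi(T)-s|T|\},$$

and let $\Phi^{-i}_\Pi(s)$ be the same maximum over $T\subseteq I\setminus\{i\}$. The following is VCG with a cost $s$ per participant.

> **Algorithm 1: Toll$(\Pi,s)$**
> 1. Choose $(\pi,T)$ attaining $\Phi_\Pi(s)$.
> 2. Follow $\pi$, with participants $T$ and zero reserves.
> 3. Charge each $i\in T$ the toll $\Phi^{-i}_\Pi(s)-w_\pi(T\setminus\{i\})+s|T|$.

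The randomized version **RandomToll**$(\Pi,Y,L)$ draws $s$ with density $1/(s\log(1+L))$ on $[Y/L,\ Y/L+Y]$ and runs Toll$(\Pi,s)$. It sells nothing if $Y=0$.

**Addressing Challenge 2: Small Influences.** We describe families of paths by *formulas*. A formula is a tree in which each node $u$ represents a nonempty family $\Pi_u$ of paths with common endpoints. A leaf is one edge, a *sum node* concatenates one path from each child, and a *max node* takes the union of its children's families. The *depth* of $u$ is the largest number of max nodes on a branch starting at $u$. The *fan-in* is the largest number of children of a max node.

Put $B_u(T)=\max_{\pi\in\Pi_u}c_\pi(T)$ and $W_u=\max_{\pi\in\Pi_u}w_\pi(J)$. Fix the parameters

$$M=(1+HSA)^{8S},\quad \epsilon=\frac1{2S},\quad L=2S^2\log M\,\log(1+8N),\quad \Lambda=\log(1+L),$$

and let $\alpha_0=1$ and $\alpha_j=\Lambda+e^{2\epsilon}\alpha_{j-1}$.

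> **Algorithm 2: Sell$(u)$**
> 1. At a leaf, let everyone participate, with reserve $0$ for buyers and $\infty$ for informants.
> 2. At a sum node, run Sell on every child and concatenate the schedules, adding the tolls.
> 3. At a max node of depth $j$, sell nothing if $W_u=0$. Otherwise, with probability $\Lambda/\alpha_j$, run RandomToll$(\Pi_u,W_u,L)$.
> 4. With the remaining probability, set $\tau=W_u/L$ and give each child $k$ the score
> $$\sigma_k=\min_{T\subseteq I}\{B_k(I\setminus T)+\tau|T|\}.$$
> Draw $k$ with probability $P(k)\propto e^{\epsilon\sigma_k/\tau}$ and run Sell$(k)$. Let $P_{-i}$ be the same distribution computed with $I\setminus\{i\}$ in place of $I$. Independently keep each buyer $i$ with probability $e^{-\epsilon}P_{-i}(k)/P(k)$, and otherwise bar him from the resulting schedule.

In Step 4, the probability that $k$ is drawn and $i$ is kept equals $e^{-\epsilon}P_{-i}(k)$, which his report cannot change. This is the insulation.

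**Addressing Challenge 3: Exponentially Many Orders.** Lemma 8 constructs, from the graph alone, a random formula of depth at most $S$ and fan-in at most $M$. For any nonnegative edge weights, it retains in expectation half the weight of the best path.

> **Algorithm 3: SUIT**
>
> Collect the reports and draw $(I,J)$. Run one of three branches, each with probability $1/3$:
> 1. Toll(all policies, $W(J)/4$).
> 2. RandomToll(all policies, $W(J)$, $8N$).
> 3. Sell at the root of the random formula of Lemma 8.

### 3.2 Revenue Bounds When Transitions Are Deterministic

**Theorem 1.** *SUIT is truthful. In every deterministic market and at every type profile,*

$$\mathrm{OPT}\le24\min\{\log(1+8N),\ e(1+S\Lambda)\}\cdot\mathrm{Rev}.$$

*In particular, $\mathrm{PoP}_{\rm det}=O(\min\{\log N,\ S\log\log H\})$ when $N,A\le H$.*

**Theorem 2.** *Let $2\le N\le H$, $A\ge2$ and $S\ge3$. For each $\eta\in(0,1)$ there is $c_\eta>0$ such that, if $S\le(\log H)^{1-\eta}$,*

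$$\mathrm{PoP}_{\rm det}\ge c_\eta\min\{\log N,\ S\log\log H\}.$$

*For every $S\ge3$, the bound holds with $c_\eta$ replaced by $c/\log\log H$, for an absolute constant $c>0$. Moreover, there is an independent prior on noiseless types under which $\mathbb E\,\mathrm{OPT}$ is at least this factor times $\mathbb E\,\mathrm{Rev}$ in every Bayes–Nash equilibrium of every mechanism.*

Both proofs are in Appendix A.

## 4 Stochastic Transitions

A small probability of absorption acts as a budget that takes no states to count. The following market uses two such budgets.

### 4.1 A Five-State Market

There are $n$ *row* bidders $i$ and $n$ *column* bidders $j$, with private multipliers $v_i$ and $v'_j$. The items are $0$ and $1$. The states are idle (the initial state), open, used, tired and gone. Put $\delta_\ell=1/(4\ell\mathcal H_n)$ for $\ell\in[n]$.

An episode consists of chapters $j\in[n]$, and each chapter consists of sections $\ell\in[n]$. A section has one opening step followed by slots $i\in[n]$, and each slot has steps $k\in[n]$. Thus the horizon is $n^2(1+n^2)\le2n^4$. The state changes only as follows.

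- At the opening step of section $\ell$, item $1$ in state idle leads to gone with probability $\delta_\ell$, and to open otherwise.
- At step $(j,\ell,i,k)$, item $1$ in state open leads to tired with probability $\delta_k$, and to used otherwise. This lot is worth $v_i\delta_\ell$ to row bidder $i$ and $v'_j\delta_k$ to column bidder $j$.
- At the end of a slot, used becomes open. At the end of a section, open becomes idle. At the end of a chapter, tired becomes idle. These resets are composed, in this order, into the preceding transition.

All other values are zero. The market is a linear MDP of dimension $10$.

### 4.2 Revenue Bounds When Transitions Are Stochastic

**Theorem 3.** *In every market, the price of patience is at most $16\log(1+8N)$. In the five-state market there is an independent prior under which every Bayes–Nash equilibrium of every mechanism satisfies*

$$\mathbb E\,\mathrm{Rev}\le2n,\qquad\text{whereas}\qquad\mathbb E\,\mathrm{OPT}\ge n\mathcal H_n/16.$$

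*Hence $\mathrm{PoP}=\Theta(\log N)$ whenever $S\ge5$, $A\ge2$ and $2\le N\le H$.*

**Corollary 4.** *There is a market with values $1+\mu+z$, where $\mu\in[0,1]$ and $z$ is known i.i.d. truncated Gaussian noise on $[-1,1]$, and a prior on $\mu$, such that every mechanism has expected regret at least $K/2$ in every Bayes–Nash equilibrium of patient bidders. The regret is measured against the best policy that uses no reserve prices.*

So in the model of Ai et al., item choice by itself makes discounting necessary for sublinear regret. Both proofs are in Appendix B.

## 5 Proof Sketch

### 5.1 Revenue Decomposition

Let $R_1,R_2,R_3$ be the expected revenues of the three branches of SUIT. We show that

$$\mathrm{OPT}\le16R_1+64R_2+8\alpha_SR_3.\tag{2}$$

The first term handles markets in which one bidder alone can generate a quarter of the optimal welfare. The third is the main term. The second pays for the additive error of the exponential mechanism.

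### 5.2 Proof Techniques

**Step 1: Recover by tolls what the scores discard.** The scores cap each buyer's influence at $\tau$. The resulting loss is at most $\Phi(\tau)$, which a random toll recovers up to a factor $\Lambda$. The losses of successive levels therefore add rather than multiply (Lemmas 5 and 7).

**Step 2: Spend one state per level.** Where all states communicate, the horizon can be cut at little cost. Where they do not, the graph splits into two narrower parts, and a path crosses between them at most once (Lemma 8).

**Step 3: Hide welfare in the order of sale.** In both lower bounds, each bidder has an equal-revenue value and pays at most $1$ on average (Lemma 9). An informed seller, however, can arrange for bidders to meet rivals of comparable value, and so earns far more.

## 6 Conclusion and Discussion

Against patient bidders, choosing the order of sale costs a factor of order $\log\log H$ per state under deterministic transitions. Under stochastic transitions, five states already force the full $\log N$.

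SUIT has limitations. It uses type reports and tolls, which CLUB does not, and we make no claim of computational efficiency. Its informants and barred bidders have only weak incentives to be honest, as is usual in random sampling auctions. We leave open the remaining $\log\log H$ gap for large $S$, and stochastic markets with two to four states.

## Appendix A. Omitted Proofs in Section 3

### A.1 Useful Lemmas for Proving Theorems 1 and 2

The lemmas are proved in Appendix C. Lemmas 5 and 7 fix the split $(I,J)$, and their revenues are per episode. Lemmas 5, 6 and 9 allow stochastic transitions.

**Lemma 5.** *If their arguments do not depend on the buyers' reports, Toll and RandomToll are truthful. Each participant in Toll$(\Pi,s)$ pays at least $s$. RandomToll$(\Pi,Y,L)$ earns at least $\min\{\Phi_\Pi(Y/L),\,Y\}/\log(1+L)$.*

**Lemma 6.** *Let $W^*=W([N])$. Either $\mathrm{OPT}\le16R_1$ or $W^*\le8\log(1+8N)R_2$.*

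**Lemma 7.** *In a formula of fan-in at most $M$, Sell$(u)$ is truthful and has nonnegative payments. If $u$ has depth at most $j$, its revenue $R(u)$ satisfies*

$$\alpha_jR(u)\ge B_u(I)-j\beta W_u,\qquad\text{where }\beta=\frac{\log M}{\epsilon L}.$$

**Lemma 8.** *Every deterministic market has a random formula of depth at most $S$ and fan-in at most $M$, whose root represents source–sink paths, such that for all nonnegative edge weights $f$,*

$$\mathbb E\max_{\pi\in\Pi_{\rm root}}f_\pi\ge\tfrac12\max_\pi f_\pi.$$

**Lemma 9.** *Suppose $r_{ie}=v_ig_{ie}$, where the weights $g_{ie}\ge0$ are known and $v_i=n/U_i$ with the $U_i$ independent and uniform on $[n]$. Suppose that, however items are chosen, the expected sum of $g_{ie}$ over the lots offered in an episode is at most $1$. Then bidder $i$ pays at most $K$ in expectation, in every Bayes–Nash equilibrium of every mechanism.*

**Lemma 10.** *For integers $k,D\ge1$, let $n=(8kD)^D$. There is a deterministic market with $n$ bidders, two items, $2D+1$ states and horizon at most $n^{2k+1}$ that satisfies the hypotheses of Lemma 9 for all bidders and has $\mathbb E\,\mathrm{OPT}\ge nD\log(k+1)/32$.*

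### A.2 Proof of Theorem 1

The split, the branch and the formula are independent of the reports, and informants always get zero. Truthfulness therefore follows from Lemmas 5 and 7.

Fix a lot and its realized values. With probability $1/4$, the highest bidder is a buyer and the runner-up is an informant. Hence the expectation of $c_e(I)$ over the split is at least a quarter of the expected second-highest value. Lemma 8 now gives $\mathbb E B_{\rm root}(I)\ge\mathrm{OPT}/8$.

Since $W_{\rm root}\le W^*$ and $S\beta=1/\log(1+8N)$, Lemma 7 yields

$$\alpha_SR_3\ge\frac{\mathrm{OPT}}8-\frac{W^*}{\log(1+8N)}.$$

Either alternative of Lemma 6 then implies (2). Because $\mathrm{OPT}\le W^*$, Lemma 6 also gives

$$\mathrm{OPT}\le8\log(1+8N)\,(R_1+R_2).\tag{3}$$

We have $\alpha_S\le e(1+S\Lambda)$, and $e(1+S\Lambda)\ge8$ because $L\ge16$. As $\mathrm{Rev}=(R_1+R_2+R_3)/3$, the stated inequality follows from (2) and (3).

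Finally, let $N,A\le H$. If $S\ge\log N$, the first term of the minimum gives the asymptotic bound. Otherwise $L$ is polylogarithmic in $H$, so $\Lambda=O(\log\log H)$. ∎

### A.3 Proof of Theorem 2

By Lemmas 9 and 10, the market with parameters $(k,D)$ forces a factor $D\log(k+1)/32$. This covers truthful mechanisms, since honesty is an equilibrium in them. We may pad the market with worthless steps, unused states, duplicate items and zero-valued bidders.

Bounded $N$ is covered by the trivial bound $1$. So assume that $N$, and hence $H$, is large in terms of $\eta$. Put $D_0=\lfloor(S-1)/2\rfloor\ge S/4$.

Suppose $S\le(\log H)^{1-\eta}$. Let $k_0=\lfloor(\log H)^{\eta/2}\rfloor$ and $b_0=8k_0D_0$. Then

$$\log(k_0+1)\ge\tfrac\eta2\log\log H,\qquad\log b_0\le3\log\log H.$$

For $k\le k_0$ and $D\le D_0$, the logarithm of the horizon is $O((\log H)^{1-\eta/2}\log\log H)$, so the horizon is at most $H$.

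- If $N\ge b_0$, take $k=k_0$ and $D=\min\{D_0,\lfloor\log N/\log b_0\rfloor\}$. The factor is $\Omega_\eta(\min\{S\log\log H,\log N\})$.
- If $N<b_0$, take $D=1$ and $k=\min\{k_0,\lfloor N/8\rfloor\}$. The factor is $\Omega_\eta(\log N)$.

Both choices use at most $N$ bidders.

For arbitrary $S\ge3$, take $k=1$ and $D=\min\{D_0,\lfloor\log N/(3\log(8\log N))\rfloor\}$. Then $(8D)^{3D}\le N\le H$, and the factor is $\Omega(\min\{S,\log N/\log\log N\})$. This gives the second claim. ∎

## Appendix B. Omitted Proofs in Section 4

### B.1 Proof of Theorem 3

Inequality (3) uses only Lemma 6. Running the first two branches of SUIT with probability $1/2$ each therefore proves the upper bound.

For the lower bound, let $v_i=n/U_i$ and $v'_j=n/U'_j$, with all $U_i,U'_j$ independent and uniform on $[n]$.

*Revenue.* We check the hypothesis of Lemma 9 for an arbitrary way of choosing items.

Row bidder $i$ sees at most one valuable lot in a section $\ell$, with weight $\delta_\ell$, and only if an opening was attempted there. Each attempt leads to the absorbing state gone with that same probability $\delta_\ell$. His expected total weight is thus at most $\Pr(\text{gone is reached})\le1$.

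Each lot of weight $\delta_k$ for column bidder $j$ leads to tired with probability $\delta_k$. This can happen at most once in chapter $j$, so his expected total weight is also at most $1$. Lemma 9 gives $\mathbb E\,\mathrm{Rev}\le2n$.

*Benchmark.* Consider the policy that opens only section $\ell=U'_j$ of chapter $j$, and in slot $i$ offers item $1$ only at step $k=U_i$. Bidders $i$ and $j$ both value that lot at

$$\frac{n}{4\mathcal H_nU_iU'_j},$$

whose expectation is $\mathcal H_n/(4n)$. Given the types, the lot is missed with probability at most

$$\delta_{U'_j}+\sum_{j'<j}\delta_{U'_{j'}}+\sum_{i'<i}\delta_{U_{i'}}.$$

The first term is at most $1/4$. Each sum is independent of $(U_i,U'_j)$ and has mean at most $1/4$, because $\mathbb E\,\delta_U=1/(4n)$. So, conditionally on $(U_i,U'_j)$, the lot is reached with probability at least $1/4$. Summing over the $n^2$ pairs gives $\mathbb E\,\mathrm{OPT}\ge n\mathcal H_n/16$.

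For the last assertion, take $n=\lfloor(N/2)^{1/4}\rfloor$ and pad the market. ∎

### B.2 Proof of Corollary 4

Take the five-state market with $\mathcal H_n\ge48$, and let $\mu$ be its values divided by $n$. Define a bidder's *net payment* as his payment minus the sum of $1+z$ over the lots he wins.

A bidder observes his own noise, so he can imitate any other type exactly. The proof of Lemma 9 therefore applies to net payments, and bounds their expected total by $2K$. Since $1+z\ge0$,

$$\mathbb E\,\mathrm{Rev}\le2+H(1+\mathbb E\max_iz_i),\qquad\mathbb E\,\mathrm{OPT}\ge3+H(1+\mathbb E\min_iz_i).$$

Choose the variance of the noise so small that $H\,\mathbb E(\max_iz_i-\min_iz_i)\le1/2$. ∎

## Appendix C. Proofs of the Auxiliary Lemmas in Appendix A

### C.1 Proof of Lemma 5

Drop the subscript $\Pi$. The pair $(\pi,T\setminus\{i\})$ is feasible for $\Phi^{-i}(s)$, so each toll is at least $s$.

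A participant's expected surplus in second-price auctions among $T$ is $w_\pi(T)-w_\pi(T\setminus\{i\})$. Suppose the others are honest and the report of $i$ leads to $(\pi,T)$. His utility is $0$ if $i\notin T$. Otherwise it is $w_\pi(T)-s|T|-\Phi^{-i}(s)$, evaluated at the true types. Both are at most $\Phi(s)-\Phi^{-i}(s)$, which is nonnegative and is what honesty earns.

For RandomToll with $Y>0$, put $\tau=Y/L$ and let $T(s)$ be the chosen set. The function $\Phi$ is nonnegative, nonincreasing and piecewise linear, with slope $-|T(s)|$ almost everywhere. The revenue is at least

$$\mathbb E\big[s|T(s)|\big]=\frac1{\log(1+L)}\int_\tau^{\tau+Y}|T(s)|\,ds.$$

If $\Phi(\tau+Y)=0$, the integral equals $\Phi(\tau)$. Otherwise $T(s)\ne\emptyset$ throughout, and the integral is at least $Y$. ∎

### C.2 Proof of Lemma 6

Suppose $W(\{i\})>W^*/4$ for some $i$. Whenever $i\in I$, the first branch has a participant and earns at least $W(J)/4$. Given $i\in I$, the set $J$ and its complement in $[N]\setminus\{i\}$ have the same law. By subadditivity,

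$$\mathbb E[W(J)\mid i\in I]\ge\tfrac12W([N]\setminus\{i\})\ge\tfrac12\mathrm{OPT}.$$

The last step holds because the second-highest value never exceeds the highest value among the bidders other than $i$. Thus $R_1\ge\mathrm{OPT}/16$.

Otherwise, let $a_i$ be the expected value that $i$ receives under a welfare-optimal policy and allocation. Then $\sum_ia_i=W^*$ and $W(T)\ge\sum_{i\in T}a_i$, so each $a_i\le W^*/4$. With independent random signs $\xi_i$,

$$\mathbb E\min\{W(I),W(J)\}\ge\frac{W^*}2-\frac12\mathbb E\Big|\sum_i\xi_ia_i\Big|\ge\frac{W^*}2-\frac12\Big(\sum_ia_i^2\Big)^{1/2}\ge\frac{W^*}4.$$

Taking $T=I$ shows that $\Phi(W(J)/(8N))\ge W(I)-W^*/8$. Lemma 5 now gives $\log(1+8N)R_2\ge W^*/8$. ∎

### C.3 Proof of Lemma 7

We use induction on the formula. Because $\alpha_j$ increases and $R(u)\ge0$, it suffices to take $j$ equal to the depth of $u$.

A leaf $e$ ignores the reports and earns at least $c_e(I)$. At a sum node, the utilities, $R(u)$, $B_u$ and $W_u$ all add over the children. So let $u$ be a max node. By (1), $B_u(I)\le W_u$, and we may assume $W_u>0$.

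*Step 4 is well defined.* Let $\sigma_k^{-i}$ be the score computed without $i$. Removing $i$ from a minimizer for $\sigma_k$ shows that $\sigma_k^{-i}\le\sigma_k$, by monotonicity of $B_k$. Adding $i$ to a minimizer for $\sigma_k^{-i}$ shows that $\sigma_k\le\sigma_k^{-i}+\tau$. Hence $P(k)/P_{-i}(k)\in[e^{-\epsilon},e^\epsilon]$, and each buyer is kept with a probability in $[e^{-2\epsilon},1]$.

*Incentives.* Let $q=\Lambda/\alpha_j$. The utility of buyer $i$ is $q$ times his utility in RandomToll, plus

$$(1-q)\sum_ke^{-\epsilon}P_{-i}(k)\cdot\big(\text{his utility in Sell}(k)\big).$$

Barring other buyers does not affect him. The coefficients do not depend on his report, since $W_u$ and $\tau$ depend only on informants. Honesty maximizes every term and makes it nonnegative. Payments remain nonnegative.

*Revenue.* Let $\sigma^*=\max_k\sigma_k\ge0$. If $T$ attains $\sigma_k$, then subadditivity and (1) give

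$$B_k(I)\le B_k(I\setminus T)+B_k(T)=\sigma_k+\big(B_k(T)-\tau|T|\big)\le\sigma^*+\Phi_{\Pi_u}(\tau).$$

Therefore $B_u(I)-\sigma^*\le\min\{\Phi_{\Pi_u}(\tau),W_u\}$. By Lemma 5, RandomToll earns at least $(B_u(I)-\sigma^*)/\Lambda$.

The quantity $\log\sum_ke^{\epsilon\sigma_k/\tau}$ is at least $\epsilon\sigma^*/\tau$. It also equals $(\epsilon/\tau)\sum_kP(k)\sigma_k$ plus the entropy of $P$, which is at most $\log M$. Thus

$$\sum_kP(k)\sigma_k\ge\sigma^*-\beta W_u.$$

Step 4 earns at least $e^{-2\epsilon}\sum_kP(k)R(k)$, and $\alpha_j(1-q)e^{-2\epsilon}=\alpha_{j-1}$. Using the induction hypothesis with $B_k(I)\ge\sigma_k$ and $W_k\le W_u$, we get

$$\alpha_jR(u)\ge B_u(I)-\sigma^*+\sum_kP(k)\big(\sigma_k-(j-1)\beta W_u\big)\ge B_u(I)-j\beta W_u.\qquad∎$$

### C.4 Proof of Lemma 8

Put $E=HSA$ and $p=4S$. Consider any layered graph with one source, one sink and at most $E$ edges, in which every vertex lies on a source–sink path. Let its layers $V_0,\dots,V_t$ have size at most $s\le S$. By induction on $s$, we build a random formula of depth at most $s$ and fan-in at most $(E+1)^{2p}=M$. In expectation it retains a fraction $(1-2/p)^{s-1}\ge1/2$ of the best weight.

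For $s=1$, take the sum over steps of the max over parallel edges. Now let $s\ge2$.

*Blocks.* Call $[a,b]$, with $a<b$, *complete* if every vertex of $V_a$ reaches every vertex of $V_b$. Set $t_0=0$, and let $t_m$ be the least $b$ such that $[t_{m-1},b]$ is complete. Since $V_t$ is a single vertex, this ends with some $t_q=t$. Call $[t_{m-1},t_m]$ block $m$.

Consider a block $[a,b]$ with $b>a+1$. By minimality, some $y\in V_a$ fails to reach some $y'\in V_{b-1}$. Let $U$ be the set of vertices in layers $a,\dots,b-1$ that are reachable from $y$. Each of these layers has a vertex in $U$, on a path from $y$ to the sink. Each also has a vertex outside $U$, on a path from the source to $y'$. Within these layers, no edge leaves $U$.

Given a path across the block, *mark* its last edge. Also mark the edge within these layers by which it enters $U$, if there is one. Every remaining piece has both endpoints in $U$ or both outside $U$. All paths between those two endpoints stay on that same side, so they form a graph with layers of size at most $s-1$. In a block of one step, simply mark the edge.

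*The formula.* Draw a residue $r$ uniformly modulo $p$. For each $m\equiv r$ with $0<m<q$, fix any vertex of $V_{t_m}$ as an *anchor*. The source and the sink are anchors too.

Consecutive anchors are at most $p$ blocks apart, so the paths between them have at most $(E+1)^{2p}$ distinct sets of marked edges. Each such set determines the endpoints of the unmarked pieces. For each set, form a sum node from its edges and from the inductive formulas for those pairs of endpoints. Take a max over the sets, and then a sum over consecutive pairs of anchors. The depth is at most $s$, and the fan-in is at most $M$.

*Its value.* Fix a heaviest path. For each interior anchor in $V_{t_m}$, reroute the path through that anchor, changing only blocks $m$ and $m+1$. This is possible because both blocks are complete. Different anchors use disjoint pairs of blocks.

Each block is changed with probability at most $2/p$, so the rerouted path retains a fraction $1-2/p$ of the weight in expectation. Given $r$, select the children that correspond to its marked edges. By induction, they retain in expectation a fraction $(1-2/p)^{s-2}$ of its weight. ∎

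### C.5 Proof of Lemma 9

This is Myerson's (1981) argument. List the support of $v_i$ as $t_1<\dots<t_n$, so that $\Pr(v_i\ge t_a)=1/t_a$. Let $X_a\le K$ be the expected total weight that type $t_a$ wins, and let $P_a$ be his expected payment. Put $X_0=P_0=0$.

Types are independent, so type $t_a$ can obtain $(X_{a-1},P_{a-1})$ by imitating type $t_{a-1}$, or by staying out if $a=1$. Hence $P_a-P_{a-1}\le t_a(X_a-X_{a-1})$. His expected payment is therefore

$$\sum_a\Pr(v_i\ge t_a)(P_a-P_{a-1})\le\sum_a(X_a-X_{a-1})=X_n\le K.\qquad∎$$

### C.6 Proof of Lemma 10

Let $b=8kD$. Place the bidders at the leaves of a complete $b$-ary tree of height $D$, with $v_i=n/U_i$ as in Lemma 9.

*The market.* We assign each tree node a *program*, which is a sequence of steps. A leaf has the empty program. The program of an internal node has one *segment* for every ordered list of $2k$ distinct children. A segment consists of one decision step, then $k$ auction steps, and then copies of the programs of the $b-2k$ unlisted children. An episode is the program of the root.

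The length $H_j$ of a program of height $j$ satisfies $H_j\le b^{2k}(1+k+(b-2k)H_{j-1})$. By induction, $H_j\le b^{(2k+1)j}$.

The states are run (the initial state) and $\text{wait}_j,\text{done}_j$ for $j\in[D]$. A program of height $j$ makes only the following changes, apart from those of its subprograms.

- At its start, run becomes $\text{wait}_j$.
- At each of its decision steps, item $1$ turns $\text{wait}_j$ into run.
- At the end of each of its segments, run becomes $\text{done}_j$.
- At its end, $\text{wait}_j$ and $\text{done}_j$ become run.

Changes at boundaries are composed into the preceding transition or into the initial state. A program entered in state run thus executes at most one segment, of the seller's choice. A program entered in a higher-level state executes none.

In state run, the $t$-th auction step of a segment has weight $g_{ie}=1$ for the bidders below the listed children number $2t-1$ and $2t$, whichever item is offered. All other weights are zero. A listed child's program is absent from the segment. By induction on the height, each bidder therefore meets at most one lot of positive weight on any path, as Lemma 9 requires.

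*The benchmark.* At every internal node, rank the children by the largest value below them, breaking ties uniformly at random. Choose the segment that lists the top $2k$ children in order.

By symmetry, a given child is listed with probability $2k/b=1/(4D)$. A node's program is executed unless the node or one of its ancestors is listed. So it is executed with probability at least $3/4$.

Fix a node of height $j\ge1$ and $t\in[k]$, and put $y=b^j/(8t)$. Since $n/y$ is an integer in $[n]$, we have $\Pr(v_i\ge y)=1/y$. Each child has $b^{j-1}$ bidders below it, so it contains a value of at least $y$ with probability at least

$$1-e^{-8t/b}\ge4t/b.$$

The number of such children dominates a binomial variable with mean $4t$ and variance at most $4t$. By Cantelli's inequality, it is at least $2t$ with probability at least $1-1/(1+t)\ge1/2$.

By a union bound, with probability at least $1/4$ the program is executed and its $t$-th auction has two values of at least $y$. There are $b^{D-j}$ nodes of height $j$, so

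$$\mathbb E\,\mathrm{OPT}\ge\sum_{j=1}^Db^{D-j}\sum_{t=1}^k\frac{b^j}{32t}\ge\frac{nD\log(k+1)}{32}.\qquad∎$$

## References

- R. Ai, B. Lyu, Z. Wang, Z. Yang and M. I. Jordan. A reinforcement learning approach in multi-phase second-price auction design. *JMLR* 27, 2026. arXiv:2210.10278.
- K. Amin, A. Rostamizadeh and U. Syed. Learning prices for repeated auctions with strategic buyers. *NeurIPS*, 2013.
- B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *JACM*, 1994.
- M.-F. Balcan, A. Blum, J. Hartline and Y. Mansour. Reducing mechanism design to algorithm design via machine learning. *JCSS*, 2008.
- M. Braverman, J. Schneider and S. M. Weinberg. Prior-free dynamic mechanism design with limited liability. arXiv:2103.01868, 2021.
- S. Chen and S. Zhou. Recursive mechanism: towards node differential privacy and unrestricted joins. *SIGMOD*, 2013.
- A. Goldberg, J. Hartline, A. Karlin, M. Saks and A. Wright. Competitive auctions. *Games and Economic Behavior*, 2006.
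- N. Golrezaei, A. Javanmard and V. Mirrokni. Dynamic incentive-aware learning: robust pricing in contextual auctions. *NeurIPS*, 2019.
- B. Ha and J. Hartline. Mechanism design via consensus estimates, cross checking, and profit extraction. *ACM TEAC*, 2013.
- Y. Kanoria and H. Nazerzadeh. Incentive-compatible learning of reserve prices for repeated auctions. *Operations Research*, 2021.
- B. Komarath, H. Mittal and J. Sarma. VP, VNP and algebraic branching programs over min-plus semirings. arXiv:2605.09551, 2026.
- V. Leon and S. R. Etesami. Online learning for dynamic Vickrey-Clarke-Groves mechanism in unknown environments. arXiv:2506.19038, 2025.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- S. Micali and P. Valiant. Resilient mechanisms for truly combinatorial auctions. Manuscript, 2008.
- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
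- I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 1990.
- S. Zuo. The power of menus in dynamic pricing: optimal regret and equivalence results. arXiv:2604.24093, 2026.
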